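# SUBEXPONENTIAL APPROXIMATION OF A GENERALIZED CHANCE CONSTRAINT PROGRAMMING PROBLEM WITH BICONVEX COST AND NORMAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers a chance constraint programming problem with normal noise and a controllable probability level of at least 0.9. The cost is convex in the $n$ decision variables and, separately, in the noise, so that linear matrix inequalities are included. For each $\kappa\ge100$, a randomized oracle algorithm finds a feasible solution as good, up to a given tolerance, as the optimum under $\kappa$ times larger noise. It uses $L^{O(n^{C/\kappa^2}\log^C n)}$ operations, where $C$ is an absolute constant and $L$ collects the size and accuracy parameters. For fixed $\kappa$ and fixed level, $\exp(n^{(1-o(1))/\kappa^2})$ oracle calls are shown to be necessary.

## 1. Introduction

Chance constraints go back to Charnes and Cooper [6]. Kataoka [14] minimized a quantile of a linear cost with normal coefficients, and Ishii, Nishida and Nanbu [12] made the probability level a decision variable with a price. Both works rest on a deterministic equivalent which is convex at each fixed level. This convexity is lost when the cost is a maximum of several linear forms, a largest eigenvalue, or the value of a recourse problem.

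For such costs one looks for a feasible solution which competes with the optimum under noise enlarged by a factor $\kappa$. At a fixed level, a factor of order $\sqrt{\log m}$ is attained in polynomial time for $m$ linear inequalities [17] and for an $m\times m$ matrix inequality [2, 19]. For general convex costs in $n$ variables, the scenario method [4, 18] together with normal concentration gives order $\sqrt{\log n}$. One can do better by choosing scenarios to discard [5, 16], but the known bounds for that search are exponential in $n$. To our knowledge, no method for this general class attains a constant factor in time subexponential in $n$.

This paper gives such a method and shows that its form is the right one. The noise is normal, the level is at least 0.9, and the problem is accessed through subgradient and separation oracles. For a fixed level, a large fixed $\kappa$, and size parameters polynomial in $n$, the number of operations needed is

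$$\exp\big(n^{\Theta(1/\kappa^2)}\big).$$

The exponent in our upper bound depends on neither the number of inequalities, nor the order of the matrices, nor the dimension of the noise. The lower bound uses no complexity hypothesis. It also shows that polynomially many oracle calls cannot give a factor $o(\sqrt{\log n})$.

The algorithm is an ellipsoid method whose cuts are averages over scenarios. Such a cut may be wrong, because a good solution is allowed to violate some scenarios. The main point is that a wrong cut carries information. It must have a Hermite coefficient of order at least a constant times $\kappa^2$ in the few directions which are dangerous for the good solution. From this coefficient we extract a vector having correlation $n^{-O(1/\kappa^2)}$ with those directions, and after few such steps no wrong cut remains.

Several ingredients come from other fields. Splitting a normal supremum into a finite part and a concentrated remainder is used in [7, 15]. Averaging unreliable cuts over a selected region is in the spirit of [8]. The decay of high Hermite coefficients between nearly orthogonal directions is used in [9], and [10] obtains a direction from the Hermite coefficients of a function with a sign restriction. Favourable random contractions of a tensor are used in [1].

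Section 2 formulates problem P. Section 3 introduces subproblems and their properties, and Section 4 gives the ellipsoid method. Section 5 analyzes wrong cuts. Section 6 gives the algorithm for P and the main theorem. Section 7 proves the lower bound by an example, and Section 8 lists the remaining questions.

## 2. Problem Formulation

We consider the following problem.

$$\underline{\mathrm P}:\quad \text{Minimize } f-\lambda\alpha\quad\text{subject to}\quad \mathrm{Prob}\{g(x,\xi)\le f\}\ge\alpha,\quad x\in S,\quad \alpha_0\le\alpha<1 .$$

Here $x$ is an $n$-vector with $n\ge2$, $\xi$ is a standard normal $d$-vector, $\lambda>0$, and $0.9\le\alpha_0<1$. A prime denotes transposition and $|\cdot|$ the Euclidean norm. For a given integer $b\ge1$ we assume the following.

(A1) The function $g$ is finite, convex in $x$ for each $\xi$, and convex in $\xi$ for each $x$. For $x\in S$ it satisfies $|g(x,\xi)|\le(2+|\xi|)^b$.

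(A2) The set $S$ is closed and convex, lies in $\{|x|\le2^b\}$, and contains a ball of radius $2^{-b}$.

(A3) One oracle returns $g(x,\xi)$ and a subgradient in $x$, measurably in $\xi$. Another confirms $x\in S$ or returns a separating hyperplane.

An *operation* is an oracle call, an elementary operation on real numbers, or the drawing of a standard normal variable. The letters $C,C_1,C_2$ and the constants in $O(\cdot)$ are absolute.

The cost of [12] is $g=(\bar c+V^{1/2}\xi)'x$. Another admissible cost is the largest eigenvalue of $A_0(x)+\sum_i\xi_iA_i(x)$, where the symmetric matrices $A_i(x)$ are affine in $x$. Diagonal matrices give joint linear chance constraints. A third is the value of a linear program with complete fixed recourse whose right hand side is affine in $x$ and in $\xi$ separately.

For $\kappa\ge1$ define

$$v_\kappa(\alpha)=\inf\{f\mid x\in S,\ \mathrm{Prob}\{g(x,\kappa\xi)\le f\}\ge\alpha\},\qquad v_\kappa=\inf_{\alpha_0\le\alpha<1}\{v_\kappa(\alpha)-\lambda\alpha\}.$$

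Let $0<\eta\le1$. A *$(\kappa,\eta)$-solution of P* is a feasible solution of P with value at most $v_\kappa+\eta$. A *$(\kappa,\eta)$-solution at level $\alpha$* is a pair $(x,f)$ with $x\in S$, $\mathrm{Prob}\{g(x,\xi)\le f\}\ge\alpha$ and $f\le v_\kappa(\alpha)+\eta$. In both cases feasibility refers to the true noise and is exact.

Let $F$ be the standard normal distribution function and $q=F^{-1}(\alpha)$. For the cost of [12], $v_\kappa(\alpha)$ is the minimum of $\bar c'x+\kappa q\sqrt{x'Vx}$. Thus $\kappa$ multiplies only the safety margin.

## 3. Subproblems $P^{\alpha,f}$

For $0.9\le\alpha<1$ and real $f$, consider

$$\underline{P^{\alpha,f}}:\quad\text{Find } x\in S \text{ with } \mathrm{Prob}\{g(x,\xi)\le f\}\ge\alpha .$$

Until the end of Section 6 we assume $\kappa\ge100$. Put $\varepsilon=1-\alpha$ and

$$r_0=\sqrt{8d/\varepsilon},\qquad B=(2+\kappa r_0)^b,\qquad \theta=\frac{\eta}{4B},\qquad \beta=\frac{\varepsilon}{32n^{3/2}},\qquad \delta=\frac{\beta}{4n},$$

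$$\Lambda=\log\frac{16}{\delta},\qquad \tau=\frac{\kappa}{\sqrt{512\Lambda}},\qquad N=\lceil\exp(C_1/\tau^2)\rceil. \tag{3.1}$$

The constant $C_1$ is fixed in Appendix 2. By Markov's inequality, $\mathrm{Prob}\{|\xi|>r_0\}\le\varepsilon/8$.

We call $P^{\alpha,f}$ *slack* if there are $x^*\in S$ and $f^*\le f-\eta/2$ such that

$$K=\{\zeta\mid g(x^*,\kappa\zeta)\le f^*\}$$

has standard normal probability at least $\alpha$. For a slack subproblem, fix such a pair and define

$$T=\{t\mid t'\zeta\le1\text{ for all }\zeta\in K\},\qquad M(\zeta)=\max_{t\in T}t'\zeta,\qquad X^*=(1-\theta)x^*+\theta S\subset S .$$

These objects are unknown to the algorithms. Let $\Pi_U$ denote the orthogonal projection on a subspace $U$. The following properties hold. (Appendix 1 states the standard facts used, and Appendix 2 gives the proofs.)

**Property (i)** We have $K=\{M\le1\}$, $|t|\le1/q<1$ on $T$, and $\mathrm EM(\xi)\le2$. The function $M$ is nonnegative and sublinear. Also $e^{-2q^2}\le\varepsilon$.

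**(ii)** If $x\in X^*$, $|\zeta|\le r_0$ and $M(\zeta)\le\kappa/2$, then $g(x,2\zeta)\le f$.

**(iii)** If $|\Pi_Ut|\le\sigma$ on $T$, then $\mathrm{Prob}\{M(\Pi_U\xi)>2+s\}\le e^{-s^2/2\sigma^2}$ for $s\ge0$.

**(iv)** There are $c_1,\dots,c_N\in T$ such that every point of $T$ is within distance $\tau$ of some $c_i$. There is a function $M_0$ with $M(\zeta)\le\max_ic_i'\zeta+M_0(\zeta)$ and

$$\mathrm{Prob}\{M_0(\Pi_U\xi)>4+s\}\le e^{-s^2/2\tau^2}\quad\text{for all }U\text{ and }s\ge0 .$$

**(v)** For every subspace $W$ there is an orthogonal decomposition $W^\perp=H\oplus H_0$ with $\dim H\le N$ such that

$$|\Pi_{H_0}t|\le2\tau\quad(t\in T),\qquad\qquad \sum_i(c_i'\phi)^2\ge\tau^2|\Pi_H\phi|^2\quad(\phi\in W^\perp).$$

In what follows, $W$ is the space of directions found so far, and $H$ contains the dangerous directions not yet found.

## 4. Algorithm 1 for Subproblem $P^{\alpha,f}$

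Algorithm 1 receives a subspace $W$ and vectors $\hat c_1,\dots,\hat c_N\in W$, which are guesses for $\Pi_Wc_i$. It maintains an ellipsoid $\{z+Ay\mid|y|\le1\}$.

Let $z\in S$. For a $d$-vector $\zeta$, put $\nu(\zeta)=0$ if $|\zeta|>r_0$ or $g(z,2\zeta)\le f$. Otherwise let $s$ be the subgradient at $(z,2\zeta)$ and put $\nu(\zeta)=A's/|A's|$, or the first unit vector if $s=0$. For $a=1,\dots,n$ and each sign, put

$$\nu^{a,\pm}(\zeta)=\nu(\zeta)\,\mathbf 1\{\pm\nu_a(\zeta)\ge n^{-1/2}\}.$$

This gives $4n$ *cut functions*:

$$\text{first kind: }\ p(\zeta)=\nu^{a,\pm}(\zeta)\,\mathbf 1\{\max_i\hat c_i'\zeta\le\kappa/4\}\quad(\zeta\in W),$$

$$\text{second kind: }\ p(\zeta)=\nu^{a,\pm}(\zeta)\quad(\zeta\in W^\perp).$$

The mean of a cut function is taken under the standard normal law on its own subspace. All estimates below are averages of fresh samples. They are called *accurate* if the prescribed error bounds hold.

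**[Algorithm 1]**

Step 0: Set $z\leftarrow0$ and $A\leftarrow2^bI$.

Step 1: If $z\notin S$, obtain $s\ne0$ with $s'(x-z)\le0$ on $S$, set $u\leftarrow A's/|A's|$, and go to Step 4.

Step 2: Estimate $\mathrm{Prob}\{g(z,\xi)>f\}$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, return $z$.

Step 3: Estimate the mean of each cut function within $\delta$. Let $p$ be the function whose estimate $\tilde p$ is longest. If $|\tilde p|<\beta$, stop. Otherwise set $u\leftarrow\tilde p/|\tilde p|$, and store $p$ if it is of the second kind.

Step 4: Replace the ellipsoid by the smallest one containing $\{z+Ay\mid|y|\le1,\ u'y\le1/(2n)\}$. If this step has been executed more than $20n^2\log(4^b/\theta)$ times, stop. Otherwise go to Step 1.

**Theorem 1.** Assume that the estimates are accurate.

(a) A point returned by Algorithm 1 solves $P^{\alpha,f}$.

(b) Let $P^{\alpha,f}$ be slack, and let $|\hat c_i-\Pi_Wc_i|\le1/r_0$ for all $i$. If no point is returned, then there are a stored function $p$ and a vector $y$ with $|y|\le1$ such that $G=y'p$ satisfies

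$$|G|\le1,\qquad \mathrm EG>\delta,\qquad G(\zeta)\le0\ \text{ whenever }M(\zeta)\le\kappa/2 . \tag{4.1}$$

**Proof:** Part (a) is immediate from Step 2. For (b), we first show that the algorithm does not stop in Step 3.

At that step $\mathrm{Prob}\{g(z,\xi)>f\}>\varepsilon/2$. Write $\zeta_1=\Pi_W\xi$ and $\zeta_2=\xi-\zeta_1$. By (i) and (iii),

$$\mathrm{Prob}\{M(\zeta_1)>\kappa/4-1\}\le e^{-q^2(\kappa/4-3)^2/2}\le\varepsilon/8 .$$

Hence, with probability greater than $\varepsilon/4$, we have simultaneously $g(z,\xi)>f$, $|\xi|\le r_0$ and $M(\zeta_1)\le\kappa/4-1$. On this event $\hat c_i'\zeta_1\le c_i'\zeta_1+1\le\kappa/4$ for all $i$. Since $\xi$ is the midpoint of $2\zeta_1$ and $2\zeta_2$, convexity gives $g(z,2\zeta_1)>f$ or $g(z,2\zeta_2)>f$.

Every unit vector has a coordinate of absolute value at least $n^{-1/2}$. Therefore one of the $4n$ cut functions is nonzero with probability greater than $\varepsilon/(16n)$. One coordinate of its mean exceeds $\varepsilon/(16n^{3/2})=2\beta$ in absolute value, so its estimate has length at least $\beta$.

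Thus the algorithm stops in Step 4. The set $X^*$ contains a ball of radius $\theta2^{-b}$, so by (F4) the last ellipsoid has smaller volume than $X^*$. Consider the first cut which removes a point $z+Ay\in X^*$. Then $|y|\le1$ and $u'y>1/(2n)$.

This cut does not come from Step 1, because $X^*\subset S$. For the function $p$ chosen in Step 3, put $G=y'p$. Then $|G|\le1$ and

$$\mathrm EG\ge\tilde p'y-\delta>\beta/(2n)-\delta=\delta .$$

If $M(\zeta)\le\kappa/2$ and $p(\zeta)\ne0$, property (ii) gives

$$s'Ay\le g(z+Ay,2\zeta)-g(z,2\zeta)<0 .$$

This proves (4.1).

It remains to exclude the first kind. In that case $G(\zeta)>0$ implies $M(\zeta)>\kappa/2$ and $\max_ic_i'\zeta\le\kappa/4+1$. Hence it implies $M_0(\zeta)>\kappa/4-1$. By (iv) and (3.1),

$$\mathrm EG\le e^{-(\kappa/4-5)^2/2\tau^2}\le e^{-\kappa^2/128\tau^2}=e^{-4\Lambda}<\delta,$$

which is a contradiction. □

## 5. Properties of a Wrong Cut

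Let $He_j(\zeta)$ be the Hermite tensor of order $j$ on $W^\perp$. For a bounded function $G$ on $W^\perp$ put

$$\Theta_j(G)=\mathrm E[G(\zeta)He_j(\zeta)]/\sqrt{j!}\,.$$

Tensors are measured in the Euclidean norm $\|\cdot\|$ of their entries. Set

$$k=\lfloor\kappa^2/2048\rfloor,\qquad D=\lceil\Lambda^2\rceil,\qquad \omega=\frac{\delta}{32\sqrt{Dn}},\qquad R=2\,(2/\omega)^{2/(k+1)} .$$

The next theorem says that (4.1) cannot be produced by low orders, nor by the directions of $H_0$.

**Theorem 2.** Let $G$ be a function on $W^\perp$ satisfying (4.1), and let $H$ be as in (v). Then for some $j$ with $k<j\le D$,

$$\|\Pi_H^{\otimes j}\Theta_j(G)\|\ge\frac{\delta}{16\sqrt D}.$$

**Proof:** For $w\in H$ put $h(w)=\mathrm EG(w+\Pi_{H_0}\xi)$. Then $|h|\le1$ and $\mathrm Eh>\delta$. Let $h_j$ be the Hermite component of $h$ of order $j$. By (F3), $\|h_j\|_2=\|\Pi_H^{\otimes j}\Theta_j(G)\|$.

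If $M(w)\le\kappa/4$, then sublinearity of $M$, (iii) and (v) give

$$h(w)\le\mathrm{Prob}\{M(\Pi_{H_0}\xi)>\kappa/4\}\le e^{-(\kappa/4-2)^2/8\tau^2}\le e^{-\kappa^2/512\tau^2}=\delta/16 . \tag{5.1}$$

Put $\rho=1-1/\Lambda$ and

$$h_\rho(w)=\mathrm Eh\big(\rho w+\sqrt{1-\rho^2}\,\Pi_H\xi\big)=\sum_j\rho^jh_j(w).$$

We have $1-\rho^2\le2/\Lambda$ and $(\kappa/8)\sqrt{\Lambda/2}\ge2+\sqrt{2\Lambda}$. So by (iii), the event $\sqrt{1-\rho^2}\,M(\Pi_H\xi)>\kappa/8$ has probability at most $e^{-\Lambda}=\delta/16$. Together with (5.1), this gives

$$h_\rho\le\delta/8\quad\text{on}\quad K_0=\{w\in H\mid M(w)\le\kappa/8\}. \tag{5.2}$$

Again by (iii), the complement $K_0^c$ has probability at most $e^{-(\kappa/8-2)^2/2}\le e^{-\kappa^2/512}$.

Write $h_\rho=\psi+\chi$, where $\psi=\sum_{j\le k}\rho^jh_j$, and let $\psi_+=\max(\psi,0)$. Since $\mathrm E\psi>\delta$, we have $\|\psi\|_1>\delta$ and $\mathrm E\psi_+\ge\|\psi\|_1/2$. By the Cauchy–Schwarz inequality and (F3),

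$$\mathrm E[\psi_+\mathbf 1_{K_0^c}]\le3^ke^{-\kappa^2/1024}\|\psi\|_1\le\|\psi\|_1/4 .$$

Hence $\mathrm E[\psi_+\mathbf 1_{K_0}]>\delta/4$. By (5.2), $\psi_+\le\delta/8+|\chi|$ on $K_0$. Therefore $\|\chi\|_2>\delta/8$.

The components of $\chi$ of order greater than $D$ have total norm at most $\rho^D\le e^{-\Lambda}=\delta/16$. So $\sum_{k<j\le D}\|h_j\|_2^2>(\delta/16)^2$, and the assertion follows. □

The coefficient just found is only polynomially large in $\varepsilon/n$. But its order exceeds $k$, and the next theorem loses only a $(k+1)$-th root when passing to a vector.

**Theorem 3.** Let $j>k$, let $H\subset W^\perp$ have dimension at most $N$, and let $\Theta$ be a symmetric tensor of order $j$ on $W^\perp$ with $\|\Theta\|\le2$ and $\|\Pi_H^{\otimes j}\Theta\|\ge\omega$. Draw independent standard normal vectors $\zeta_1,\dots,\zeta_{j-1}$ in $W^\perp$, and put

$$\phi=\Theta(\zeta_1,\dots,\zeta_{j-1},\,\cdot\,)\in W^\perp .$$

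Then, with probability at least $\exp(-C_2jNR^2)$,

$$|\Pi_H\phi|^2>|\phi|^2/(2R). \tag{5.3}$$

**Proof:** Let $Q=I+(\sqrt R-1)\Pi_H$. Let $a_i$ be the squared norm of the tensor obtained by applying $Q$ to $i$ of the indices of $\Theta$. Then $0<a_0\le4$ and $a_j\ge R^j\omega^2\ge2^j\cdot4$. Hence $a_{i+1}\ge2a_i>0$ for some $i<j$.

Consider first the modified vector

$$\tilde\phi=\Theta(Q\zeta_1,\dots,Q\zeta_i,\zeta_{i+1},\dots,\zeta_{j-1},\,\cdot\,).$$

Independence and the symmetry of $\Theta$ give $\mathrm E|\tilde\phi|^2=a_i$ and $\mathrm E|Q\tilde\phi|^2=a_{i+1}$. Since $|Q\tilde\phi|^2=|\tilde\phi|^2+(R-1)|\Pi_H\tilde\phi|^2$, we obtain $\mathrm E|\Pi_H\tilde\phi|^2\ge a_i/R$.

Put $Y=|\Pi_H\tilde\phi|^2-|\tilde\phi|^2/(2R)$. Then $\mathrm EY\ge a_i/(2R)$ and $Y\le|\tilde\phi|^2$. Applying (F3) to each coordinate of $\tilde\phi$, and then the triangle inequality in $L^2$, gives $\mathrm E|\tilde\phi|^4\le9^ja_i^2$. By the Cauchy–Schwarz inequality,

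$$\mathrm{Prob}\{Y>0\}\ge\pi_0:=9^{-j}/(4R^2).$$

We now return to the standard normal law. Let $\Xi=\sum_{l\le i}|\Pi_H\zeta_l|^2$. Then $\mathrm Ee^{\Xi/4}\le2^{jN/2}$. Hence $\mathrm{Prob}\{\Xi>s\}\le\pi_0/2$ for

$$s=4\log(2^{1+jN/2}/\pi_0)=O(jN+\log R).$$

At the point $(Q\zeta_1,\dots,Q\zeta_i)$, the ratio of the standard normal density to the modified density is

$$(\det Q)^i\,e^{-(R-1)\Xi/2}\ge e^{-R\Xi/2}.$$

So (5.3) has probability at least $e^{-Rs/2}\pi_0/2\ge\exp(-C_2jNR^2)$. □

## 6. Algorithm for P

Let $0<\gamma\le1/3$ be the allowed probability of error. Some further notation is needed.

- $r=\lceil2RN/\tau^2\rceil$ is the largest dimension of $W$.
- $J=\lceil\exp(C_2DNR^2)\log(2r/\gamma)\rceil$ is the number of trials for one tensor.
- $\Gamma(W)$ is the set of points of $W$ whose coordinates, in a chosen orthonormal basis, are multiples of $1/(r_0d)$ in $[-1,1]$.
- $L=n+d+b+\kappa+1/\varepsilon+\log(1/\eta)$ is the size of the subproblem.

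Every point of the unit ball of $W$ is within $1/r_0$ of $\Gamma(W)$.

**[Algorithm 2]**

Step 0: If

$$\kappa\ge64\sqrt{\log(n/\varepsilon)/\log(1/\varepsilon)}, \tag{6.1}$$

run Algorithm 1 once with $W=\{0\}$ and terminate with its result. Otherwise start a list containing the subspace $\{0\}$.

Step 1: If the list is empty, terminate without a point. Otherwise remove a subspace $W$ from it.

Step 2: Run Algorithm 1 for every $(\hat c_1,\dots,\hat c_N)\in\Gamma(W)^N$. If a point is returned, terminate with that point. If $\dim W=r$, go to Step 1.

Step 3: For every function $p$ stored in Step 2, every coordinate $p_a$, and every $j$ with $k<j\le D$, estimate $\Theta_j(p_a)$ within $\omega$. For each estimated tensor, draw $J$ independent vectors $\phi$ as in Theorem 3. Add $W+\mathbb R\phi$ to the list for every nonzero $\phi$. Go to Step 1.

**Theorem 4.** With suitable sample sizes, the following holds with probability at least $1-\gamma$: any point returned by Algorithm 2 solves $P^{\alpha,f}$, and a point is returned if $P^{\alpha,f}$ is slack. The number of operations is

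$$(L/\gamma)^{O(n^{C/\kappa^2}\log^Cn)},$$

and it is $(L/\gamma)^{O(1)}$ under (6.1).

**Proof:** **(Finiteness)** One run of Algorithm 1 has $L^{O(1)}$ rounds. Suppose that (6.1) fails. Since $\kappa\ge100$, this implies $1/\varepsilon<n$, so $\Lambda=O(\log n)$. By their definitions, $N$, $R$, $D$ and $r$ are then all

$$O\big(n^{O(1/\kappa^2)}\log^2n\big).$$

Each subspace causes $L^{O(rN)}$ runs of Algorithm 1 and adds at most $L^{O(rN)}DJ$ subspaces to the list. The depth of this search is at most $r$. So the total number of estimates has a bound $Z$, known in advance, of the stated order.

Suppose that a random vector has second moment at most $v$. By Chebyshev's inequality, an average of $2Zv/(\gamma e^2)$ samples has error greater than $e$ with probability at most $\gamma/(2Z)$. We may take $v=1$ in Algorithm 1, and $v=d^D$ for the tensors by (F3). With these sample sizes, all estimates are accurate except with probability $\gamma/2$, and the stated bound on operations holds. Under (6.1) there is only one run and no tensor is estimated.

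**(Validity)** Assume that the estimates are accurate. A returned point is correct by Theorem 1(a). Suppose that the subproblem is slack and that no point is returned.

Under (6.1), Theorem 1(b) gives a function $G$ satisfying (4.1). But by (i) and (iii),

$$\mathrm EG\le\mathrm{Prob}\{M(\xi)>\kappa/2\}\le e^{-q^2\kappa^2/32}\le(\varepsilon/n)^{64}<\delta,$$

which is a contradiction.

In the other case, define

$$\Phi(W)=\sum_i|\Pi_{W^\perp}c_i|^2 .$$

Then $\Phi\ge0$ and $\Phi(\{0\})\le N$. Consider any subspace $W$ removed from the list. One tuple in Step 2 satisfies the hypothesis of Theorem 1(b). So there is a stored $p$ such that $G=\sum_ay_ap_a$ satisfies (4.1), with $|y|\le1$.

Since $\sum_a|y_a|\le\sqrt n$, Theorem 2 gives $j$ and $a$ with $k<j\le D$ and

$$\|\Pi_H^{\otimes j}\Theta_j(p_a)\|\ge2\omega .$$

Also $\|\Theta_j(p_a)\|\le1$. Hence this tensor and any accurate sample estimate of it satisfy the hypotheses of Theorem 3. A vector $\phi$ with (5.3) gives, by (v),

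$$\Phi(W)-\Phi(W+\mathbb R\phi)=\frac{\sum_i(c_i'\phi)^2}{|\phi|^2}>\frac{\tau^2}{2R}. \tag{6.2}$$

If $\dim W<r$, then conditionally on the past, one of the $J$ trials yields such a $\phi$ except with probability $\gamma/(2r)$.

Start from $\{0\}$ and follow such a vector at each stage. Except with probability $\gamma/2$, this gives $r$ successive decreases (6.2). Their sum exceeds $r\tau^2/(2R)\ge N$, which contradicts $\Phi\ge0$. □

We can now state the main result.

**Theorem 5.** Assume (A1)–(A3) and $\kappa\ge100$.

(a) For $0.9\le\alpha<1$, a $(\kappa,\eta)$-solution at level $\alpha$ can be found with probability at least $2/3$ in

$$L^{O(n^{C/\kappa^2}\log^Cn)}$$

operations. Under (6.1), $L^{O(1)}$ operations suffice.

(b) A $(\kappa,\eta)$-solution of P can be found with probability at least $2/3$ within the first bound of (a), where $1/\varepsilon$ in $L$ is replaced by $1/(1-\alpha_0)+\lambda/\eta$.

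**Proof:** (a) We have $-B\le v_\kappa(\alpha)\le B$. The upper bound follows from $\mathrm{Prob}\{|\xi|>r_0\}\le\varepsilon/8$, and the lower bound follows from $0\in K$.

Apply Algorithm 2 at $f=B+\eta$, where the subproblem is slack. Then bisect $[-B,B+\eta]$, moving the upper end when a point is returned and the lower end otherwise. A failure at $f$ shows that the subproblem is not slack, so $f\le v_\kappa(\alpha)+\eta/2$. When the interval has length at most $\eta/2$, its upper end and the corresponding point form a $(\kappa,\eta)$-solution. There are $O(\log(B/\eta))$ calls, and $\gamma=L^{-O(1)}$ suffices for all of them.

(b) Put $s=\eta/(4\lambda)$. Use the level $\alpha_0$ and all levels $\alpha_0+is\le1-s$, $i=1,2,\dots$. At each level apply (a) with tolerance $\eta/2$ and a correspondingly small $\gamma$. Keep the solution with the least $f-\lambda\alpha$.

Every $\alpha\in[\alpha_0,1)$ has a level $\tilde\alpha$ in this list with $0\le\alpha-\tilde\alpha\le2s$, and $v_\kappa(\tilde\alpha)\le v_\kappa(\alpha)$. So the value obtained is at most $v_\kappa+\eta/2+2s\lambda=v_\kappa+\eta$. □

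**Remark:** The polynomial case (6.1) has the same order as the factor given by the scenario method and is included for completeness. The new case is that of smaller $\kappa$, in particular constant $\kappa$.

## 7. Example

The following example shows that the dependence on $\kappa$ in Theorem 5 is unavoidable. Fix $0<\mu<1$ and $0<\varepsilon\le0.1$, and let $\kappa\ge1$ be arbitrary. Put $d=n$ and

$$s=\sqrt{2(1-\mu)\log n},\qquad g(x,\xi)=\max_{1\le i\le n}x_i(\xi_i-s),\qquad \ell=\lfloor\varepsilon n^{(1-\mu)/\kappa^2}\rfloor .$$

For an index set $Y$ with $|Y|\le n^{1-\mu/2}$, consider the inequality

$$\sum_{i\notin Y}x_i\ge1/2 . \tag{7.1}$$

Let $S_0$ be the subset of $[0,1]^n$ defined by all these inequalities. For an index set $Z$ of size $\ell$, let $S_Z\supset S_0$ be defined by only those with $|Y\cap Z|\le\ell/2$. These sets contain $[1/2,1]^n$, so (A1) and (A2) hold with $b=O(\log n)$.

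**Theorem 6.** Let $n$ be sufficiently large in terms of $\mu$. Suppose that a randomized algorithm finds a $(\kappa,1/(2n))$-solution at level $1-\varepsilon$ with probability at least $2/3$, for every $S_Z$ and every separation oracle for it. Then in the worst case it makes at least

$$\tfrac23\,n^{\mu\ell/5}-1$$

oracle calls. The same holds for $(\kappa,\eta)$-solutions of P with $\alpha_0=1-\varepsilon$ and $\lambda=\eta=1/(4n)$.

**Proof:** We may assume $\ell\ge1$. The point with $x_i=1/\ell$ on $Z$ and $x_i=0$ elsewhere belongs to $S_Z$. For this point,

$$\mathrm{Prob}\{g(x,\kappa\xi)>0\}\le\ell e^{-s^2/2\kappa^2}\le\varepsilon .$$

Thus $v_\kappa(1-\varepsilon)\le0$. In either version, a correct output therefore has $f\le1/(2n)$.

For a correct output $x$, let $Y(x)=\{i\mid x_i\ge1/(2n)\}$. The event $g(x,\xi)>f$ occurs whenever $\xi_i>s+1$ for some $i\in Y(x)$. Now $1-F(s+1)=n^{-(1-\mu)-o(1)}$. If $|Y(x)|>n^{1-\mu/2}$, the probability of $g(x,\xi)\le f$ would be at most $1/e$ for large $n$. Hence $|Y(x)|\le n^{1-\mu/2}$. Since $x$ violates (7.1) for $Y(x)$ and belongs to $S_Z$, we have $|Y(x)\cap Z|>\ell/2$.

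Fix an oracle for $S_0$ which returns a violated defining inequality whenever one exists. Let the oracle for $S_Z$ give the same answer, unless that answer is (7.1) with $|Y\cap Z|>\ell/2$. In that case it gives any correct answer.

Choose $Z$ uniformly at random. For each fixed $Y$ with $|Y|\le n^{1-\mu/2}$,

$$\mathrm{Prob}\{|Y\cap Z|>\ell/2\}\le2^\ell\,(n^{-\mu/2})^{\ell/2}\le n^{-\mu\ell/5}.$$

Suppose that the algorithm makes at most $m$ calls. Fix its random choices and run it with the oracle for $S_0$. This determines, independently of $Z$, at most $m$ sets $Y$ from the answers and one set $Y(x)$ from the output. Success on $S_Z$ requires that one of these sets have size at most $n^{1-\mu/2}$ and meet $Z$ in more than $\ell/2$ elements. Hence $2/3\le(m+1)n^{-\mu\ell/5}$. □

For fixed $\varepsilon$ and $\kappa$, the bound is $\exp(n^{(1-o(1))/\kappa^2})$, because $\mu$ is arbitrary. If $\varepsilon$ is fixed and $\kappa=o(\sqrt{\log n})$, then $\ell\to\infty$ and the bound is superpolynomial.

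## 8. Conclusion

For biconvex costs under normal noise, at a fixed level of at least 0.9 and with size parameters polynomial in $n$, a large constant noise factor $\kappa$ costs $\exp(n^{\Theta(1/\kappa^2)})$ operations in the oracle model. The upper bound persists when the level is priced as in [12], with $\lambda/\eta$ counted in the size.

The first remaining difficulty is the constant $C$. It is large, and Theorem 5 is subexponential only when $\kappa^2>C$. We have not determined the exact exponent, and we do not know whether every $\kappa>1$ admits a subexponential algorithm for this class. The algorithm is not meant for practical computation.

The second concerns the model. Our upper bound counts operations on real numbers. Our lower bound concerns oracle access, and says nothing by itself about explicitly given matrix inequalities. Finally, Section 5 uses the normal law in an essential way, and general log-concave noise is not covered.

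## Appendix 1 Standard Facts

**(F1)** (Normal concentration [3].) If $\psi$ is $\sigma$-Lipschitz, then $\mathrm{Var}\,\psi(\xi)\le\sigma^2$ and $\mathrm{Prob}\{\psi(\xi)>\mathrm E\psi(\xi)+s\}\le e^{-s^2/2\sigma^2}$ for $s\ge0$.

**(F2)** (Sudakov's inequality [3].) There is an absolute constant $c>0$ such that, if $t_1,\dots,t_m$ have mutual distances at least $\tau$, then $\mathrm E\max_it_i'\xi\ge c\tau\sqrt{\log m}$.

**(F3)** (Hermite expansions [13].) Under the standard normal law, a square integrable function $G$ is the orthogonal sum of its components $G_j$, and $\|G_j\|_2=\|\Theta_j(G)\|$. In dimension at most $d$, $\mathrm E\|He_j(\zeta)\|^2/j!\le d^j$. Conditioning on $\Pi_H\zeta$ replaces $\Theta_j(G)$ by $\Pi_H^{\otimes j}\Theta_j(G)$. The map $G\mapsto\mathrm EG(\rho\,\cdot+\sqrt{1-\rho^2}\,\zeta)$ multiplies $G_j$ by $\rho^j$. A polynomial $\psi$ of degree at most $j$ satisfies $\|\psi\|_4\le3^{j/2}\|\psi\|_2$. By Hölder's inequality, it therefore satisfies $\|\psi\|_2\le3^j\|\psi\|_1$.

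**(F4)** (Shallow cuts [11, Section 3.3].) Let $n\ge2$ and $|u|=1$. The smallest ellipsoid containing $\{y\mid|y|\le1,\ u'y\le1/(2n)\}$ is given by explicit formulas. Its volume is at most $e^{-1/(20n)}$ times that of the unit ball.

## Appendix 2 Proofs of Properties (i)–(v)

**(i)** The set $K$ is closed and convex. If it missed a point of norm less than $q$, it would miss a half-space of probability greater than $1-F(q)=\varepsilon$. So $K$ contains the ball of radius $q$ about the origin, and $q>1.28$. Hence $T$ is compact, contains $0$, and lies in the ball of radius $1/q$. The bipolar theorem gives $K=\{M\le1\}$.

A median of $M(\xi)$ is at most 1. The mean differs from a median by at most the standard deviation, which is at most $1/q$ by (F1). Thus $\mathrm EM(\xi)\le2$. Finally, for $q>1.28$,

$$\varepsilon\ge\frac{q}{1+q^2}\,\frac{e^{-q^2/2}}{\sqrt{2\pi}}\ge e^{-2q^2}.$$

**(ii)** If $M(\zeta)\le\kappa/2$, then $2\zeta/\kappa\in K$, that is, $g(x^*,2\zeta)\le f^*$. Since $0\in K$, we have $f^*\ge g(x^*,0)\ge-B$. By convexity in $x$ and (A1),

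$$g(x,2\zeta)\le(1-\theta)f^*+\theta B\le f^*+2\theta B=f^*+\eta/2\le f .$$

**(iii)** The function $M(\Pi_U\,\cdot)$ is $\sigma$-Lipschitz. Since $\Pi_U\xi=\mathrm E[\xi\mid\Pi_U\xi]$, Jensen's inequality gives $\mathrm EM(\Pi_U\xi)\le\mathrm EM(\xi)\le2$. Apply (F1).

**(iv)** Take a maximal subset of $T$ with mutual distances at least $\tau$. By (F2) and (i), it has at most $\exp(C_1/\tau^2)$ points, where $C_1=4/c^2$. Repeat points if necessary to obtain $c_1,\dots,c_N$.

For $t\in T$, let $c(t)$ be a nearest $c_i$, and put $M_0(\zeta)=\sup_{t\in T}(t-c(t))'\zeta$. Then $M\le\max_ic_i'\zeta+M_0$. The function $M_0$ is convex and $\tau$-Lipschitz. Also $M_0(\zeta)\le M(\zeta)+M(-\zeta)$, so $\mathrm EM_0(\xi)\le4$. The tail bound follows as in (iii).

**(v)** Consider the operator $\Sigma=\sum_i(\Pi_{W^\perp}c_i)(\Pi_{W^\perp}c_i)'$ on $W^\perp$, whose rank is at most $N$. Let $H$ be spanned by its eigenvectors with eigenvalue greater than $\tau^2$, and $H_0$ by the others. For $\phi\in W^\perp$,

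$$\sum_i(c_i'\phi)^2=\phi'\Sigma\phi\ge\tau^2|\Pi_H\phi|^2 .$$

For a unit vector $\phi\in H_0$ we have $(c_i'\phi)^2\le\phi'\Sigma\phi\le\tau^2$. Hence $|\Pi_{H_0}c_i|\le\tau$ for all $i$, and (iv) gives $|\Pi_{H_0}t|\le2\tau$ on $T$. □
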